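# The Number of Gates Needed to Decode Near Capacity Under Erasure Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channel decoders built from two-input gates, each of which loses its result independently with probability $\delta$, are studied. The encoder and the memory holding the channel outputs are reliable, fan-out is unrestricted, and the number of decoder outputs is at most a fixed multiple of the blocklength. For $\delta<1/2$, the least number of gates per channel use needed to communicate within $\varepsilon$ of capacity is shown to be $(\kappa(\delta)+o(1))\ln(1/\varepsilon)$, provided that the word length of the gates grows sufficiently as $\varepsilon\to0$. Any growth suffices for the binary erasure channel, $(\ln\ln(1/\varepsilon))^{10}$ suffices for binary-input symmetric channels with finitely many outputs, and some growth suffices for every discrete memoryless channel. The lower bound holds for all codes, decoders and word lengths. The constant $\kappa(\delta)$ does not depend on the channel. It is within a factor $3/2$ of $1/\ln\frac{1}{4\delta(1-\delta)}$, and is asymptotic to this value at both ends of its range. Allowing $\pi\le1$ fault-free gates per channel use multiplies the constant by exactly $1-\pi$. For $\delta\ge1/2$, no number of faulty gates closes the gap to capacity.

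**Index Terms.** Faulty decoding, gap to capacity, decoding complexity, polar codes, percolation.

## I. Introduction

Small transistors and low supply voltages save area and energy, but they also cause intermediate results to be lost. A channel decoder is a natural place to accept such losses, because it already works on noisy data. However, a code that operates close to capacity has almost no redundancy to spare for them. The decoder must then supply the redundancy itself, and one would like to know how much is needed.

Work on faulty decoders has mostly fixed an algorithm and measured its degradation. Varshney [1] developed density evolution for faulty LDPC decoders, and noted that no information-theoretic limits specific to noisy decoders were known. Similar analyses followed for the Gallager B and min-sum algorithms [2], [3]. Balatsoukas-Stimming and Burg [4] considered successive cancellation (SC) decoding of polar codes [5] over the binary erasure channel (BEC), with each internal message erased with probability $\delta$. They found that every level of the decoder multiplies the available capacity by $1-\delta$, so that nothing is left in the limit. Protecting all but a fixed number of levels restores reliability, at a fixed loss of rate. This leaves open how the loss of rate, the size of the decoder and the amount of protection are related when the code and the decoder may be chosen freely.

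The theory of noisy circuits provides several relevant tools. Replication [6], [7] makes one operation fail with probability $\varepsilon$ at a cost of $O(\log(1/\varepsilon))$ gates. Applied to the pruned polar decoder of Wang and Duursma [8], it leads to $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ gates per use of the BEC. Coded computation [9]–[11] can be cheaper than replication. In the other direction, logarithmic lower bounds follow from the need to read each input many times [12], [13], and the flow of information through a noisy circuit can be bounded in terms of its paths [14], [15]. To our knowledge, the optimal tradeoff between decoder size and gap to capacity has not been determined for faulty gates.

#### Contribution

We determine this tradeoff, including its leading constant, for the erasure faults of [4]. Decoders have two-input gates, unrestricted fan-out and $O(N)$ outputs, where $N$ is the blocklength. Let $\delta<1/2$, and allow $\pi\in[0,1]$ protected gates per channel use. The least number of faulty gates per channel use at gap $\varepsilon$ is then

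$$\big((1-\pi)\,\kappa(\delta)+o(1)\big)\ln\frac1\varepsilon , \tag{1}$$

where $\kappa(\delta)$ is the value of an extremal problem for percolation on trees. The lower bound (Theorem 1) holds for all discrete memoryless channels and all word lengths. It also shows that, without protection, capacity is out of reach for $\delta\ge1/2$.

The upper bound (Theorem 2) needs a word length that grows as $\varepsilon\to0$. The growth may be arbitrarily slow for the BEC, and is a power of $\ln\ln(1/\varepsilon)$ for finite binary-input symmetric channels. With the ternary messages of [4], we obtain the exact order $\Theta(\log(1/\varepsilon))$ for the BEC (Theorem 3), but not the constant.

The main new ingredients are the extremal problem, a potential function that reduces every decoder to it, and a butterfly network that attains its value. The rest of the decoder adapts ideas from [7], [8] and [10].

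#### Outline

Section II defines the model, and Section III introduces $\kappa(\delta)$. The lower bound is proved in Section IV. Section V constructs the parts of the decoder, which are assembled in Section VI. Section VII gives some numerical values, and Section VIII concludes. Statements labeled as properties are proved in the Appendix.

#### Notation

The channel $W$ is discrete and memoryless, with finite alphabets and capacity $C>0$ bits. BMS stands for binary-input memoryless symmetric. We write $\log$ for the binary logarithm, $\star$ for an erasure, and $L\triangleq\ln(1/\varepsilon)$. Implied constants may depend on $W$ and $\delta$, and $o(1)$ refers to $\varepsilon\to0$.

## II. Faulty Decoders

### A. Fault Model

**Definition 1.** A *faulty decoder* is a directed acyclic graph with $N$ input nodes, which reliably store the channel outputs. Every other node is a *gate*. A gate has at most two parents, and it stores an arbitrary function of their stored values. At a *faulty* gate, the stored value is erased with probability $\delta\in(0,1)$, independently of everything else. At a *protected* gate it is never erased. A node may have any number of children, and they all see the same value. Some of the faulty gates are designated as *outputs*. The decoder has *word length* $w$ if gates store elements of $\{0,1,\star\}^w$, in which case a fault erases all $w$ positions.

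This is the fault model of [4], unrolled in time and extended to arbitrary decoders. We count operations, so a hardware unit that is used twice counts as two gates. The ternary messages of [4] correspond to $w=1$. Unlike [4], we do not provide a fault-free memory for partial sums. The encoder is fault-free.

### B. Reliable Decoding

Since the outputs are faulty, the message must be returned in a redundant form [9], [10]. We use a weak requirement for the lower bound and a strong one for the upper bound.

For the lower bound, $P_e$ denotes the error probability of the best estimate of a uniformly distributed message from the outputs, however hard that estimate is to compute. We only ask that there be at most $BN$ outputs.

For the upper bound, the decoder must write the message in a fixed format that is unrelated to the channel. We use Spielman's codes [16]. There are absolute constants $\alpha>0$, $\Delta$, $K_0$ and systematic linear codes $\Sigma_K:\mathbb F_2^K\to\mathbb F_2^{4K}$, for $K=2^jK_0$, in which any $4\alpha K$ errors can be corrected in linear time, and also by a Boolean circuit of size $O(K\log K)$. For $K>K_0$ they satisfy

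$$\Sigma_K(\mathbf m)=(\mathbf m,\ \mathbf z,\ \mathbf H'\mathbf z),\qquad \mathbf z=\Sigma_{K/2}(\mathbf H\mathbf m), \tag{2}$$

where $\mathbf H$ and $\mathbf H'$ have at most $\Delta$ ones in each row and column.

**Definition 2.** Let the message consist of at most $w$ parts of $K$ bits each. For each part $\mathbf m$, assign $M$ positions in the output words to each bit of $\Sigma_K(\mathbf m)$, where $M$ depends only on $\delta$. The decoder *delivers* the message if, in every part, all but $4\alpha K$ of these sets of positions contain the correct bit at least once and never contain the wrong bit.

A delivered message is determined by the outputs, and most of its bits appear there in the clear.

## III. The Constant $\kappa(\delta)$

### A. An Extremal Problem on Trees

Let $T$ be a rooted tree with $n_j$ vertices at depth $j$. Delete each vertex other than the root independently with probability $\delta$. The *cost* and the *exponent* of $T$ are

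$$c(T)\triangleq\sum_{j\ge1}n_j2^{-j},\qquad e(T)\triangleq-\ln\mathbb P[\text{no infinite path from the root survives}].$$

We only consider trees of finite cost. The tree describes the routes along which one channel output is forwarded. A vertex at depth $j$ is charged $2^{-j}$ because a gate at that depth can serve $2^j$ channel outputs.

**Definition 3.** For $\delta<1/2$ and $x\ge0$, let

$$\kappa=\kappa(\delta)\triangleq\inf_{T:\,e(T)>0}\frac{c(T)}{e(T)},\qquad \Phi(x)\triangleq\inf\{c(T):e(T)\ge x\}.$$

If $T_u$ is the subtree at a child $u$ of the root, then independence gives

$$e(T)=\sum_u g(e(T_u)),\qquad g(x)\triangleq-\ln\big(\delta+(1-\delta)e^{-x}\big). \tag{3}$$

The function $g$ is increasing and concave, with $g(0)=0$, $g'(0)=1-\delta$ and $g<\ln(1/\delta)$. By the inequality of arithmetic and geometric means,

$$2g(x)\le x+\lambda,\qquad \lambda\triangleq\ln\frac1{4\delta(1-\delta)}. \tag{4}$$

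### B. Properties of $\Phi$ and $\kappa$

**Property 1.** *Let $\delta<1/2$.*

*(i) The function $\Phi$ is finite, nondecreasing and subadditive. It satisfies $\Phi(0)=0$, $\Phi(x)\ge\kappa x$ and $2\Phi(g(x))\le1+\Phi(x)$.*

*(ii) The infimum defining $\kappa$ may be restricted to trees with $n_j=O(\beta^j)$ for some $\beta<2$.*

**Property 2.** *For $\delta<1/2$ we have $1\le\lambda\kappa\le3/2$. Moreover, $\lambda\kappa\to1$ both as $\delta\to0$ and as $\delta\to1/2$.*

In particular, $\kappa\sim1/\ln(1/\delta)$ as $\delta\to0$, and $\kappa\sim(1-2\delta)^{-2}$ as $\delta\to1/2$.

## IV. Lower Bound on the Number of Gates

**Theorem 1.** *Consider any code of length $N$ and rate $R$ for $W$. Let its decoder have any word length, $G$ faulty gates, at most $\pi N$ protected gates with $\pi\in[0,1]$, and at most $BN$ outputs. Put $\varepsilon'\triangleq C-(1-P_e)R+1/N$.*

*(i) If $\delta<1/2$, then, for a constant $c_\delta$ that depends only on $\delta$,*
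$$\frac GN\ge(1-\pi)\,\kappa\ln\frac C{\varepsilon'}-c_\delta(B+1).$$

*(ii) If $\delta<1/2$ and $\pi=0$, then $\varepsilon'\ge C\,\delta^{2B}\big(4\delta(1-\delta)\big)^{G/N}$.*

*(iii) If $\delta\ge1/2$ and $\pi=0$, then $\varepsilon'\ge C\,\delta^{2B}$, whatever the value of $G$.*

*Proof.* Call a directed path *open* if it ends at an output and none of its gates suffers a fault. For a node $v$ that is not an output, let $e^{-x_v}$ be the probability that no open path starts at a child of $v$. The number $x_v$ is finite, because all outputs may be erased.

Given the fault pattern, the outputs are functions of those inputs from which an open path starts. The pattern is independent of the message and of the channel noise. Hence the mutual information between the message and the outputs is at most $C\sum_{i=1}^N(1-e^{-x_i})$, where $i$ runs over the inputs. Fano's inequality gives

$$\frac1N\sum_{i=1}^Ne^{-x_i}\le\frac{\varepsilon'}C. \tag{5}$$

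For a gate $u$, let $e^{-y_u}$ be the probability that no open path starts at $u$. Then $y_u=\ln(1/\delta)$ if $u$ is an output, $y_u=g(x_u)$ if $u$ is any other faulty gate, and $y_u=x_u$ if $u$ is protected. These events are increasing in the set of faults, so they are positively correlated by Harris's inequality [17]. Therefore
$$x_v\le\sum_{u\text{ child of }v}y_u .$$

Let $\Psi$ be nondecreasing and subadditive, with $\Psi(0)=0$. Apply $\Psi$ to the last inequality and sum over all nodes $v$ that are not outputs. Each gate has at most two parents, so

$$\sum_{i=1}^N\Psi(x_i)\le\sum_{\text{non-output gates }u}\big(2\Psi(y_u)-\Psi(x_u)\big)+2BN\,\Psi\Big(\ln\frac1\delta\Big). \tag{6}$$

For (ii) and (iii), take $\Psi(x)=x$. Each summand on the right of (6) is at most $\lambda$ by (4). If $\delta\ge1/2$ it is at most $0$, because $g(x)\le(1-\delta)x$. Both claims follow from (5) and Jensen's inequality.

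For (i), put $X=\ln(C/\varepsilon')$, $c_0=2\Phi(\ln(1/\delta))$ and $c_\delta=\max\{c_0,\kappa\ln2\}$. The claim is trivial if $\kappa X<c_0$. Otherwise, take $\Psi=\min\{\Phi,\kappa X\}$ and consider the summands in (6):

- A faulty gate with $\Phi(x_u)\le\kappa X$ contributes at most $1$, by Property 1.
- Any other faulty gate contributes at most $c_0-\kappa X\le0$.
- A protected gate contributes $\Psi(x_u)\le\kappa X$.

Since $\Psi(x)\ge\kappa\min\{x,X\}$, we obtain
$$\kappa\sum_{i=1}^N\min\{x_i,X\}\le G+\pi N\kappa X+c_0BN .$$
By (5), the average of $e^{-\min\{x_i,X\}}$ is at most $2e^{-X}$. By Jensen's inequality, the left side above is at least $\kappa N(X-\ln2)$. This proves (i). ∎

*Remark.* The same proof applies if a fault replaces the stored value by independent noise. It therefore covers Boolean gates whose results are flipped with probability $\delta/2$.

## V. Building Blocks

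From now on, $\delta<1/2$.

### A. Bundles

We first take $w=1$. A *wire* is a stored symbol in $\{0,1,\star\}$, and it is *live* if it differs from $\star$. A *bundle* of width $r$ is a list of $r$ wires. It *agrees* with a bit $x$ if all its wires are in $\{x,\star\}$. It *$\vartheta$-carries* $x$ if, in addition, at least a fraction $\vartheta$ of its wires are live.

We use two kinds of operation. A *Boolean operation* has at most two arguments, and returns $\star$ if any argument is $\star$. A *merge* takes two copies of the same bit, and returns the first live one if there is one. The following property is an erasure version of the constructions in [6], [7].

**Property 3.** *There are $\theta,\gamma>0$, depending only on $\delta$, such that the following holds. For every operation, every $r\ge1$ and every $\vartheta>0$, there is a* gadget *with $O_\vartheta(r)$ faulty gates that maps bundles of width at most $2r$ to a bundle of width $r$, and:*

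*(i) If the inputs agree with their bits, the output agrees with the result.*

*(ii) If, in addition, all inputs $\vartheta$-carry their bits (for a merge, at least one input), then the output $\theta$-carries the result, except with probability $e^{-\gamma r}$.*

*(iii) The erasure pattern of the output depends only on the faults and on the erasure patterns of the inputs.*

Unless stated otherwise, $\vartheta=\theta$, and "carries" means "$\theta$-carries". A gadget *fails* if the hypothesis of (ii) holds and its conclusion does not. Conditionally on all earlier gates, this has probability at most $e^{-\gamma r}$. We will use two consequences.

*Narrowing.* Given $\tau>0$, choose $M(\tau)$ with $\sum_{i\ge0}e^{-\gamma2^iM(\tau)}\le\tau$. A chain of copy gadgets that halve the width reduces a bundle from width $r$ to width $M(\tau)$. It has $O(r+M(\tau))$ gates and fails with probability at most $\tau$. In Definition 2 we take $M=M(\alpha/2)$.

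*Reading.* Any Boolean function of the value stored at a node, including the indicator of an erasure, can be evaluated by the children of that node. It can thus serve as an input bundle of width one that is always live. We then say that the gadget *reads* the node.

### B. Collecting the Channel Outputs

The following network is responsible for the leading term in (1). It resembles the graph of an SC decoder, with a near-optimal tree in place of the binary tree of synthetic channels.

**Proposition 1.** *Fix $\nu\ge1$ and $0<\eta<1/6$. For all sufficiently large $D$ and $L$, there is a circuit of word length $\nu2^D$ with at most $(\kappa+O(\eta))2^DL$ faulty gates that takes $2^D$ symbols of $\nu$ bits and outputs $O_\eta(L)$ words. Each position of these words forms a bundle that agrees with the corresponding input bit. For each symbol, all its $\nu$ bundles carry their bits, except with probability $2\varepsilon^{1+\eta}$. Their erasure pattern depends only on the faults, and has the same distribution for every symbol.*

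*Proof.* Choose $T$ with $c(T)/e(T)\le\kappa+\eta$ and $n_j=O(\beta^j)$, where $\beta<2$. Number the inputs consecutively. For each vertex $v$ at depth $j\in\{1,\dots,D\}$ and each dyadic block $I$ of $2^j$ inputs, create a gate $(v,I)$. It concatenates the contents of $(v',I')$ and $(v',I'')$, where $v'$ is the parent of $v$ and $I',I''$ are the halves of $I$. The pair $(\text{root},\{i\})$ stands for input $i$. This network has at most $c(T)2^D$ gates.

The gates whose block contains a given input form a copy of the first $D$ levels of $T$, with independent faults. So this input is present in at least one of the $n_D$ last gates with probability at least $1-e^{-e(T)}$.

Choose $\tau>0$ with $e^{-e(T)}+\tau\le e^{-(1-\eta)e(T)}$. Combine the $n_D$ last words, position by position, using merge gadgets of width $O(\log(n_D/\tau))$. Then narrow the result to width $M(\tau/2)$. This takes $O_\eta(D\beta^D)$ gates, and fails at a given symbol with probability at most $\tau$.

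Now use $\ell=\lceil L/((1-3\eta)e(T))\rceil$ copies of the whole network on the same inputs. For a given symbol the copies succeed independently, and each one is unsuccessful with probability at most $e^{-(1-\eta)e(T)}$. Let $h_2$ be the binary entropy function. For a small enough $\vartheta_0>0$, independent of $D$ and $L$, the probability of fewer than $\vartheta_0\ell$ successes is at most
$$2^{\ell h_2(\vartheta_0)}e^{-(1-\eta)(1-\vartheta_0)e(T)\ell}\le e^{-(1-2\eta)e(T)\ell}\le\varepsilon^{1+\eta}.$$

Outside this event, the union of the $\ell$ bundles $\vartheta_0\theta$-carries each bit of the symbol. A final copy gadget, with $\vartheta=\vartheta_0\theta$ and width $O_\eta(L)$, makes it carry the bit, except with probability $\varepsilon^2$. The total number of gates is
$$\ell\big(c(T)2^D+O_\eta(D\beta^D)\big)+O_\eta(L),$$
which is at most $(\kappa+O(\eta))2^DL$ for large $D$ and $L$. The last assertion holds by Property 3(iii), and because all symbols pass through isomorphic networks. ∎

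### C. Coded Computation

The decoding algorithm must be run at a cost well below that of replication. We adapt the Reed–Solomon method of Spielman [10]. To enter and leave the coded form cheaply, we use an iterated parity-check code in the spirit of Elias [18], with a different bundle width at each level.

**Proposition 2.** *For every sufficiently large $\Lambda$ there is an integer $k\le\Lambda$ with the following property. Let $f$ be a Boolean circuit with $S$ gates and a total of $n$ inputs and outputs. There is a circuit of word length $1$ with*
$$k^2\cdot O\big(n\Lambda+S\log^6\Lambda\big)$$
*faulty gates that reads $k^2$ arguments of $f$. Except with probability $O(n+S)e^{-\Lambda}$, it produces bundles of width $O(\Lambda)$ that carry all bits of the $k^2$ results.*

*Proof.* Let $\rho=\lceil(6/\gamma)\ln\Lambda\rceil$, and let $k=2^h$ be the least power of two with $k\rho\ge4(\Lambda+1)/\gamma$. Then $k\le\Lambda$ and $k\rho=O(\Lambda)$. We may assume that $f$ consists of NAND gates. We build one *module* for each input, gate and output of $f$.

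*Failures.* Each module below has at most $\Lambda^3$ gadgets, all of width at least $\rho$. Let $F$ be the total width of its failed gadgets. Conditioning on one gadget at a time gives
$$\mathbb E\big[e^{\gamma F/2}\big]\le\big(1+e^{-\gamma\rho/2}\big)^{\Lambda^3}\le e .$$
Hence $\mathbb P[F\ge k\rho/2]\le e^{1-\gamma k\rho/4}\le e^{-\Lambda}$. It suffices to prove correctness when $F<k\rho/2$ in every module. In that case, fewer than $k/2$ gadgets fail in each module.

*Processors.* A *plain processor* is a Boolean circuit whose gates are replaced by gadgets of width $\rho$. If its inputs agree with their values, so do its outputs. If its inputs carry their values and none of its gadgets fails, its outputs carry their values.

A *decoding processor* is built in the same way, but it reads every wire of its input bundles. With $O(\rho)$ Boolean gates per bundle, it finds whether the bundle has a live wire and, if so, its value. It then runs an erasure decoder. Suppose that all its inputs agree with a codeword and that enough of them carry their values for decoding. Then its outputs agree with the correct values, and they carry them if none of its gadgets fails. Thus, under these conditions, a failed processor of either kind causes only erasures.

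*Representation.* Let $\mathbb F$ be the field with $8k$ elements. The Reed–Solomon (RS) encoder maps the values of a polynomial of degree less than $k$ at $k$ fixed *message points* to its values at $4k$ other fixed points.

A polynomial $Q$ of degree at most $2k-2$ can be decoded from up to $2k$ erasures. Indeed, let $E$ be the monic polynomial whose roots are the erased points. Then $QE$ is known at all $4k$ points. We interpolate it, evaluate it at the message points, and divide by the values of $E$. With fast polynomial arithmetic [19, Chs. 8 and 10], encoding and decoding take $O(k\log^5k)$ Boolean gates. The corresponding processors have $O(k\log^6\Lambda)$ faulty gates.

The values of one node of $f$ in the $k^2$ evaluations form a $k\times k$ binary array. RS-encoding its columns gives a $4k\times k$ matrix over $\mathbb F$. We say that the array is *held* if each bit of this matrix has a bundle of width $\rho$ that agrees with it, and all bundles outside some set of fewer than $k/2$ rows carry their bits.

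*Gate module.* Given two held arrays, we perform three steps.

1. For each row, a plain processor computes $1+xy$ entrywise and RS-encodes the row.
2. Each column of the resulting $4k\times4k$ matrix consists of the values of a polynomial of degree at most $2k-2$, with fewer than $3k/2$ erasures. A decoding processor recovers its values at the message points and RS-encodes them.
3. By linearity, each row is again an RS codeword, now with fewer than $k/2$ erasures. A decoding processor recovers its $k$ message symbols.

Linear maps on rows commute with linear maps on columns. So the NAND of the two arrays is held. The cost is $O(k^2\log^6\Lambda)$.

*The parity code.* Define a linear map $A_i$ from $2^i$ symbols to $3^i$ symbols by $A_0(x)=x$ and
$$A_i(\mathbf x',\mathbf x'')=\big(A_{i-1}(\mathbf x'),\ A_{i-1}(\mathbf x''),\ A_{i-1}(\mathbf x'+\mathbf x'')\big).$$
A codeword of $A_h$ thus has $3^{h-i}$ *parts* at level $i$, each with $2^i$ message symbols. Call a set of positions *sufficient* for a part if it is sufficient for two of its three subparts or, at level $0$, if it contains the part's position. From a sufficient set, $A_h$ is decoded recursively in $O(3^h)$ operations.

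In the next two modules, $A_h$ is applied to all $k$ rows of an array. Each part at level $i$ owns gadgets of width $2^i\rho$, which compute its message bits in all rows. A part at level $0$ is a column, and it owns the processor of that column as well.

Call a part at level $i$ *healthy* if the failed gadgets owned by it and by its descendants have total width less than $2^i\rho$. The part at level $h$ is healthy. A healthy part owns no failed gadget and, if $i>0$, has at least two healthy subparts.

*Input module.* The top part reads the input bits. Every other part computes its message bits from those of its parent. Each of the $3^h$ columns is then RS-encoded by a plain processor. The columns reached from the top through healthy parts carry their values, and they form a sufficient set. By linearity, each of the $4k$ rows is a codeword of $A_h$ over $\mathbb F$. One decoding processor per row inverts $A_h$, after which the input array is held.

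*Output module.* Plain processors apply $A_h$ to the $4k$ rows of a held array. Each column then has fewer than $k$ erasures, and a decoding processor RS-decodes it. This gives the encodings under $A_h$ of the $k$ rows of the binary array. Each part at level $i>0$ obtains $\mathbf y',\mathbf y'',\mathbf y'''$ from its subparts and computes
$$\mathbf x'=\mathrm{merge}(\mathbf y',\,\mathbf y''+\mathbf y'''),\qquad \mathbf x''=\mathrm{merge}(\mathbf y'',\,\mathbf y'+\mathbf y''').$$
All bundles agree with their bits. By induction on $i$, those of healthy parts carry their bits. This includes the top part, whose bundles have width $k\rho=O(\Lambda)$.

In each of these two modules, the gadgets outside the processors have
$$k\sum_{i=0}^h3^{h-i}\,O(2^i\cdot2^i\rho)=O(k^3\rho)=O(k^2\Lambda)$$
gates. The processors have $k3^h\log^{O(1)}\Lambda$ gates, which is also $O(k^2\Lambda)$ because $3^h<k^{1.6}$. The number of gadgets is $k3^h\log^{O(1)}\Lambda\le\Lambda^3$, as assumed. ∎

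### D. Fault-Free Inner Decoders

Let $W_q$ be the channel $W$ followed by an independent erasure with probability $q$. Its capacity is $(1-q)C$. For symmetric channels, the next property is a version of the pruned polar codes of [8], stated for Boolean circuits and uniformly in $q$.

**Property 4.** *Fix $a>0$. For all small $\varepsilon$ and all $q$, there is a code for $W_q$ of some length $b$, with rate at least $(1-q)C-\varepsilon^2$, maximal error probability at most $\varepsilon^{a}$, and a Boolean decoding circuit of size at most $sb$. Here $b$ and $s$ have upper bounds that do not depend on $q$. If $W$ is a BMS channel, then $\log b=O(L)$ and $s=O(L\log^3L)$. If $W$ is a BEC, then also $s=O(\log L)$.*

## VI. Optimal Faulty Decoders

### A. Matching the Lower Bound

**Theorem 2.** *Let $\delta<1/2$ and $\pi\in[0,1]$. Suppose that the word length $w=w(\varepsilon)$ satisfies one of the following:*

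*(a) $W$ is a BEC, and $w\to\infty$ as $\varepsilon\to0$;*

*(b) $W$ is a BMS channel with finitely many outputs, and $w\ge(\ln\ln(1/\varepsilon))^{10}$;*

*(c) $W$ is any discrete memoryless channel, and $w\ge w_0(\varepsilon)$, for a suitable function $w_0$ depending on $W$ and $\delta$.*

*Then for every small $\varepsilon$ there are codes of rate at least $C-\varepsilon$ and arbitrarily large length $N$, whose decoders have at most $\pi N$ protected gates, at most $N$ outputs, and at most*
$$\big((1-\pi)\kappa(\delta)+o(1)\big)N\ln\frac1\varepsilon$$
*faulty gates. For fixed $\varepsilon$, the probability that the message is not delivered is exponentially small in $N$, for every message.*

Together with Theorem 1(i), this establishes (1) for every fixed $B\ge1$, under either notion of reliability in Section II-B.

*Proof.* Fix $\eta\in(0,1/6)$. Implied constants in this proof may depend on $\eta$, except in the term $O(\eta)$. Write each channel output with $\nu$ bits, and let $D=\lfloor\log(w/\nu)\rfloor$, so that $D\to\infty$. Divide the channel outputs into groups of $2^D$. The $i$-th symbols of all groups form *lane* $i$.

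Each lane transmits its own part of the message. Once the symbols have been collected, all lanes use the same circuit of word length $1$, so that one gate on words serves all $2^D$ lanes. We analyze one lane and finish with a union bound. No independence between lanes is needed.

*Stage 1: collection.* Take a code $\Sigma_{K_1}$ with $K_1=\Theta(L)$, and put $J=\lfloor K_1/\nu\rfloor$. Arrange the groups in sets of $J$. In each set, $\lfloor\pi J\rfloor$ groups are each packed into one word by a binary tree of $2^D-1$ protected gates, followed by a copy gadget of width $O(L)$. The other groups use the circuit of Proposition 1. There are at most $\pi N$ protected gates, and the circuits of Proposition 1 have at most

$$(1-\pi+1/J)\,(\kappa+O(\eta))\,NL \tag{7}$$

gates in total.

The $J$ symbols that a lane has in one set form a *packet*. Pad the packet with zeros and encode it with $\Sigma_{K_1}$, using $O(K_1)$ gadgets of width $O(L)$. The widths are chosen so that each of these gadgets, and each copy gadget above, fails with probability at most $\varepsilon^2$. Narrow each of the $4K_1$ resulting bundles to width $M$.

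Call the packet *lost* if more than $4\alpha K_1$ of these bundles have no live wire. By Proposition 1 and a Chernoff bound, this has probability
$$q\le2J\varepsilon^{1+\eta}+O(K_1\varepsilon^2)+e^{-\Omega(K_1)}=o(\varepsilon),$$
if $K_1/L$ exceeds a large enough constant. The value of $q$ is the same for all packets and lanes. Losses depend only on the faults, and they are independent within a lane.

A packet is now stored on $O(J)$ wires, none of which holds a wrong bit. A fault-free Boolean circuit of size $O(J\log L)$ can tell from these wires whether the packet is lost and, if it is not, recover it exactly.

*Stage 2: decoding.* Let $a$ be the absolute constant defined in Stage 3. Take the code of Property 4 for $W_q$, with error probability $\varepsilon^{a+1}$. The transmitter interleaves $J$ codewords over $b$ packets, with one symbol of each codeword in each packet. Each codeword then sees exactly the memoryless channel $W_q$.

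Let $f$ be the Boolean circuit that recovers $b$ packets from their wires and decodes the $J$ codewords. It has $n=O(bJ)$ inputs and outputs, and $S=O(bJ(s+\log L))$ gates. Apply Proposition 2 to $f$ with $\Lambda=\ln(n+S)+(a+2)L$, and call $k^2$ evaluations of $f$ a *batch*. The number of gates per symbol of the lane is

$$O\big(\Lambda+(s+\log L)\log^6\Lambda\big). \tag{8}$$

For small $\varepsilon$, each transmitted information bit is carried by its bundle, except with probability $2\varepsilon^{a+1}$. Given the message, different batches of a lane are independent.

*Stage 3: delivery.* Let $\mathbf m$ be the $K$-bit message of the lane, where $K\to\infty$ with $\varepsilon$ fixed. Unfold (2) for $t=\lceil2\log(1/\varepsilon)\rceil$ steps, and let $\mathbf z_t$ be the innermost codeword. Its length is $4K2^{-t}\le4\varepsilon^2K$. The information sent through the inner codes is $(\mathbf m,\mathbf z_t)$, padded to a whole number of batches. As $K\to\infty$, the overall rate tends to at least
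$$\frac{(1-q)C-\varepsilon^2}{1+4\varepsilon^2}=C-o(\varepsilon).$$

The word $\Sigma_K(\mathbf m)$ is obtained from $(\mathbf m,\mathbf z_t)$ by at most $2t$ multiplications by sparse matrices of geometrically varying size. These form a circuit with $O(K)$ XOR gates. Each multiplication increases the number of bits that depend on a given input or gate by a factor of at most $\Delta+1$. So each input or gate affects at most $(\Delta+1)^{2t}\le\varepsilon^{-a}$ bits of $\Sigma_K(\mathbf m)$, for an absolute constant $a$.

Implement this circuit with gadgets of width $O(\Lambda)$ that fail with probability at most $\varepsilon^{a+1}$. Narrow its $4K$ results to width $M$, and declare these wires to be the outputs.

The size of a batch does not depend on $K$. By Hoeffding's inequality, the following both hold except with probability exponentially small in $K$:

- The number of input bundles that do not carry the transmitted bit, plus the number of failed XOR gadgets, is $O(\varepsilon^{a+1}K)$. Together they affect $O(\varepsilon K)\le\alpha K$ results.
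- At most $3\alpha K$ narrowing chains fail.

When both hold in every lane, the message is delivered.

*Size.* There are $4KM=O(N/2^D)$ outputs, which is at most $N$ for small $\varepsilon$. All faulty gates not counted in (7) are shared by the $2^D>w/(2\nu)$ lanes. By (8), their number per channel use is
$$O\left(\frac{\Lambda+(s+\log L)\log^6\Lambda}{w}\right).$$
In cases (a) and (b) we have $\Lambda=O(L)$, and the numerator is $O(L)$ and $O(L\log^9L)$, respectively. In case (c) it is bounded by a function of $\varepsilon$, which we take as $w_0$. In all cases the quotient is $o(L)$. Since $\eta$ is arbitrary, (7) gives the theorem. ∎

### B. Ternary Messages

**Theorem 3.** *Let $\delta<1/2$, $w=1$ and $\pi=0$. For every small $\varepsilon$, there are arbitrarily long codes of rate at least $C-\varepsilon$ whose decoders have $O(N)$ outputs, deliver the message except with probability exponentially small in $N$, and have*

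*(i) $O(N\log(1/\varepsilon))$ gates, if $W$ is a BEC;*

*(ii) $O\big(N\log(1/\varepsilon)(\log\log(1/\varepsilon))^9\big)$ gates, if $W$ is a BMS channel with finitely many outputs.*

*Proof.* Use a single lane and omit Stage 1. In Stage 2, take $q=0$ and let $f$ be the inner decoder, which reads the channel outputs directly. Stage 3 is unchanged. The number of gates per channel use is given by (8), with $\Lambda=O(L)$. ∎

By Theorem 1, the order in (i) is optimal.

### C. Unequal Error Protection

Formula (1) gives an exchange rate between the two kinds of gate. Up to one protected operation per channel use, each protected operation saves $(\kappa+o(1))\ln(1/\varepsilon)$ faulty ones. Further protection does not affect the leading term. The scheme of [4] protects the levels farthest from the channel, where a small amount of hardware is reused many times. When operations are counted, it is optimal to protect the gates next to the channel.

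## VII. Numerical Results

Without protection, reducing the gap by a factor of ten asymptotically costs $\kappa\ln10$ gates per channel use. Property 2 gives the following ranges, rounded outwards.

| $\delta$ | $10^{-6}$ | $10^{-4}$ | $10^{-2}$ | $0.1$ | $0.4$ |
|---|---|---|---|---|---|
| $\kappa\ln10$ | 0.18–0.28 | 0.29–0.45 | 0.71–1.07 | 2.25–3.39 | 56–85 |

The lower-order terms of our construction have not been optimized, so these figures do not predict the size of a practical decoder. The lower bound, however, applies at every blocklength. For example, take $\delta=0.1$, $B=1$ and $\varepsilon'=10^{-6}C$. Theorem 1(ii) shows that every unprotected decoder needs more than nine gates per channel use.

## VIII. Conclusion

For two-input gates with erasure faults and linearly many outputs, an unprotected decoder with long enough words can approach capacity exactly when $\delta<1/2$. Under the word-length conditions of Theorem 2, the least number of gates per channel use is $(\kappa(\delta)+o(1))\ln(1/\varepsilon)$, for every channel, and protected gates reduce the constant linearly. The whole leading term is spent on moving the channel outputs into the decoder without losing them.

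We have not determined the leading constant for a fixed word length. For gates that flip their results without warning, we have given only a lower bound.

## Appendix: Proofs of Properties 1–4

*Proof of Property 1.* Choose $m$ with $2^m(1-\delta)^{m+1}>1$. Consider the tree in which vertices at depths divisible by $m+1$ have one child, and all others have two. It has $n_j=O(2^{jm/(m+1)})$, and hence finite cost. Its surviving paths, observed every $m+1$ levels, form a supercritical branching process. So its exponent is positive.

Identifying the roots of two trees adds their costs and their exponents. Hence $\Phi$ is finite and subadditive. Placing $T$ below a new root gives cost $(1+c(T))/2$ and exponent $g(e(T))$, which proves $2\Phi(g(x))\le1+\Phi(x)$. The other claims in (i) follow from the definitions.

For (ii), join copies of the periodic tree at their roots to get a tree $T_0$ with $e(T_0)\ge\ln(1/\delta)$. Given $T$, remove each vertex at depth $D$ together with its descendants, and attach in its place a copy of $T_0$ rooted at its parent. By (3) and $g<\ln(1/\delta)$, the exponent does not decrease. The cost increases by at most $n_D2^{1-D}c(T_0)$, which tends to $0$ as $D\to\infty$. The new tree has the required growth. ∎

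*Proof of Property 2.* Apply (3) and (4) at depths $1,\dots,D-1$, and the bound $g<\ln(1/\delta)$ at depth $D$. This gives
$$e(T)\le\lambda\sum_{j=1}^{D-1}n_j2^{-j}+n_D2^{1-D}\ln(1/\delta).$$
Letting $D\to\infty$ shows that $\lambda\kappa\ge1$.

Put $x_*=\ln((1-\delta)/\delta)$. A direct calculation gives
$$\psi(x)\triangleq x+\lambda-2g(x)=2\ln\cosh\frac{x-x_*}2\le\frac{(x-x_*)^2}4 .$$
The function $\psi$ is convex, with $\psi(x_*)=0$ and $\psi(0)=\psi(2x_*)=\lambda$.

*The bound $3/2$.* On $I=[2x_*/3,\,4x_*/3]$, convexity gives $2g(x)\ge x+2\lambda/3$. Start from $x_0\in I$ and put $x_{j+1}=b_jg(x_j)$, where $b_j=1$ if $g(x_j)\ge2x_*/3$, and $b_j=2$ otherwise. Then all $x_j$ lie in $I$. A step with $b_j=2$ increases $x_j$ by at least $2\lambda/3$, so $b_j=1$ infinitely often.

By Property 1, the numbers $d_j=\frac23\lambda\Phi(x_j)-x_j$ satisfy $d_{j+1}\le(b_j/2)d_j$. Hence $\limsup d_j\le0$. Since $d_j\ge(\frac23\lambda\kappa-1)x_j$, we get $\lambda\kappa\le3/2$.

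*The limit $\delta\to0$.* The periodic tree with $m=1$ has cost $2$. Its probability of having no infinite surviving path is the least fixed point of $z\mapsto\delta+(1-\delta)(\delta+(1-\delta)z)^2$. For $\delta\le1/9$, this is at most $2\delta$. Placing the tree below a new root $j$ times gives cost at most $1+2^{1-j}$ and exponent at least $-\ln((j+2)\delta)$. Now let $\delta\to0$, and then $j\to\infty$.

*The limit $\delta\to1/2$.* Let $\delta\ge0.4$, and put $u(x)=\lambda\Phi(x)-x$. This function is nonnegative and subadditive, and $u(g(x))\le(u(x)+\psi(x))/2$. Write $u_*=u(x_*)$, $U=\sup_{[0,x_*]}u$ and $y_*=g(x_*)=(x_*+\lambda)/2$.

For $x\le y_*$ we have $u(x)\le(U+\lambda)/2$. For $y_*<x\le x_*$, write $x=y_*+g(x')$ with $0<x'<x_*$. Then

$$u(x)\le\tfrac12\big(u_*+u(x')+\psi(x')\big),\qquad \lambda+x_*-x\le(1-\delta)(x_*-x'), \tag{9}$$

where the second inequality uses $g'\le1-\delta$. The two cases together give $U\le u_*+\lambda$.

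Iterate $x\mapsto x'$ from $x_0=x_*$. By (9), we reach some $x_m\le y_*$, and $x_*-x_i\le(1-\delta)^{m-i}x_*$ for $i\le m$. The first inequality in (9) then yields
$$u_*-u(x_m)\le\sum_{i=1}^m2^{m-i}\psi(x_i)\le\frac{x_*^2}4\sum_{j\ge0}\big(2(1-\delta)^2\big)^j\le x_*^2 .$$
Since $u(x_m)\le u_*/2+\lambda$ and $\lambda\le x_*^2/4$, it follows that $u_*\le3x_*^2$. Thus $\lambda\kappa\le1+u_*/x_*\le1+3x_*$, which tends to $1$. ∎

*Proof of Property 3.* Suppose that at least one of $d$ wires is live. A tree of faulty merge gates over them is erased with probability at most $1-(1-\delta)^d<1$. Merging two independent copies of such a circuit changes the erasure probability from $z$ to $\delta+(1-\delta)z^2$. This is the map $T_\delta^+$ of [4]. For $\delta<1/2$, its iterates converge to $\delta/(1-\delta)<2\delta$ from any $z<1$. So there is a circuit with $O_d(1)$ gates, which we call an *amplifier*, that is live with probability at least $p=1-2\delta$ whenever one of its $d$ inputs is live.

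Repeat the wires of each input bundle cyclically to fill $2r$ positions. If the bundle $\vartheta$-carries its bit, at least $\vartheta r$ positions are live. Choose $r$ lists of $d=\lceil24/\vartheta\rceil$ positions uniformly at random. The probability that some set of at least $\vartheta r$ positions is missed by at least $r/4$ lists is at most $2^{3r}(1-\vartheta/2)^{dr/4}<1$. Fix lists for which this does not happen.

For output wire $j$, apply a separate amplifier to list $j$ in each input bundle, and then apply the operation. Claims (i) and (iii) are immediate. Under the hypothesis of (ii), at least $r/2$ output wires are each live with probability at least $p^2/2$, independently. The Chernoff bound gives (ii), with $\theta=p^2/8$ and $\gamma=p^2/32$. ∎

*Proof of Property 4.* For general $W$, use the random coding bound [20, Ch. 5], which is uniform over channels with given alphabets, and decode by table lookup.

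Now let $W$ be a BMS channel, and let $Z_j$ be the Bhattacharyya process of $W_q$ under polarization. We use the known facts that the capacities form a martingale, that each capacity is at most $\sqrt{1-Z^2}$, and that
$$Z^+=Z^2,\qquad Z\sqrt{2-Z^2}\le Z^-\le2Z-Z^2$$
(see [5], [21], [22]). The next estimate follows the two-phase argument of [21], [22].

*Speed of polarization.* One step from $Z=z$ multiplies $Z(1-Z)$ by $z(1+z)$ or by at most $(2-z)(1-z^2)$. These two factors sum to $2-z^2(1-z)$. The mean of their square roots is therefore less than $1$ on $(0,1)$, and it equals $2^{-1/2}$ at the endpoints. By compactness it is at most an absolute constant $\sigma<1$, so $\mathbb E\sqrt{Z_j(1-Z_j)}\le\sigma^j$. Except with probability $\sigma^{j/2}$, one of the processes $V=Z$ and $V=1-Z^2$ thus has $V_j\le4\sigma^j$.

Either process moves from $V$ to at most $V^2$ or to at most $2V-V^2$, with equal probabilities. It is a supermartingale, so it later exceeds $2^{-8}$ with probability $O(\sigma^j)$. Until then, each step multiplies the mean of $(\log(1/V))^{-1/2}$ by at most $(2^{-1/2}+\sqrt{8/7})/2<0.9$. By Markov's inequality, there is an absolute constant $\sigma_1<1$ with

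$$\mathbb P\Big[\min\{Z_{2j},\,1-Z_{2j}^2\}>2^{-(10/9)^j}\Big]=O(\sigma_1^j). \tag{10}$$

*The code.* Choose an even $n=\Theta(L)$ such that the bound in (10) is at most $\varepsilon^2/2$ for $2j=n$. Put $b=2^n$ and $\zeta=\varepsilon^{a+5}/b$. As in [8], stop polarizing a channel when $\min\{Z,1-Z^2\}\le\zeta$ or when depth $n$ is reached. Send information on all copies of the stopped channels with $Z\le\zeta$, and freeze the rest.

By optional stopping, the rate is at least $(1-q)C-\varepsilon^2/2-\sqrt\zeta\ge(1-q)C-\varepsilon^2$. Since $\log(1/\zeta)=O(L)$, (10) shows that the mean stopping depth is $O(\log L)$. SC decoding therefore uses $O(b\log L)$ updates of messages and partial sums. For the BEC, each update takes $O(1)$ Boolean gates, and the error probability is at most $b\zeta$.

*Finite precision.* For other BMS channels, represent each message by its pair of likelihoods, using $(1,1)$ for the added erasure. The updates involve only sums and products of nonnegative numbers, and the logarithmic error at most doubles at each level, apart from new rounding. Floating-point numbers with $O(n)$ bits of mantissa and exponent thus keep every likelihood within a factor $2$ of its exact value. With fast multiplication [19], an update takes $O(L\log^2L)$ gates.

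If the earlier decisions are correct, a wrong decision requires the exact likelihood of the wrong bit to be at least a quarter of that of the correct bit. This has probability at most $2\zeta$, for every message by symmetry. The block error probability is at most $2b\zeta\le\varepsilon^a$. ∎
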